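\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tO}{\widetilde{O}}

\title{The Price of Taming the Curse of Multiagency:\\ $T^{2/3}$ Regret Is Optimal in Standard and Robust Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithms for general-sum Markov games attain $\sqrt T$ equilibrium regret over $T$ episodes, with a factor that is exponential in the number of agents. Coarse correlated equilibria (CCE) can be learned without this curse of multiagency, so one might expect to remove the factor from the regret as well. We prove that this is impossible. There are games with binary actions, and with $\mathrm{polylog}(T)$ agents, states and steps, on which every learner that executes Markov policies has CCE regret $\widetilde\Omega(T^{2/3})$. This holds for standard games, and for distributionally robust games with uncertainty radius up to the inverse horizon. We match the exponent for robust linear Markov games with total variation uncertainty of any radius. Our algorithm learns an $\varepsilon$-robust CCE in $\tO(\varepsilon^{-2})$ episodes, with polynomial dependence on all other parameters. It uses only the nominal environment when the game has a fail state. Thus $2/3$ is the optimal regret exponent among algorithms that break the curse of multiagency.
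\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), several agents with their own objectives act in one unknown environment, modeled as a Markov game (MG). The usual learning target is a coarse correlated equilibrium (CCE). When the deployed dynamics may differ from the training dynamics, each agent evaluates a policy by its worst case over an uncertainty set. This gives a robust Markov game (RMG).

With $n$ agents there are $\prod_iA_i$ joint actions, and a bound that scales with this number suffers from the \emph{curse of multiagency}. If only the final policy matters, the curse can be avoided in standard MGs \cite{jin,song,wang23,cui}. The same is true in RMGs with a generative model \cite{shi24b,wang26}.

An online learner, however, pays for the policies it executes. Its regret is the sum of their equilibrium gaps over $T$ episodes. Regret of order $\sqrt{T\prod_iA_i}$ is attainable in standard and robust games \cite{liu21,farhat}. Gai and Shi \cite{gai} obtained a square-root bound without the curse for robust linear MGs. Their bound counts outer rounds: with $T$ rounds and horizon $H$, each round uses about $nHT^2$ exploration episodes that are not charged. Their learner also samples from worst-case environments. This leaves the basic question open:
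\begin{center}
\emph{What regret is attainable without the curse of multiagency when every episode counts?}
\end{center}
We determine the optimal exponent. Let $S$ be the number of states, $A=\max_iA_i$, and $d$ the per-agent feature dimension.

\begin{itemize}
\item \textbf{Square-root regret is incompatible with breaking the curse.} Every learner has regret $T^{2/3}/\mathrm{polylog}(T)$ on some game with $A=2$ and $n,S,H=\mathrm{polylog}(T)$ (Theorem~\ref{thm:lower}). The learner may be centralized and computationally unbounded, and it may execute arbitrary correlated Markov policies. To our knowledge, this is new already for standard MGs.

\item \textbf{The exponent $2/3$ is attainable in robust linear MGs.} We learn an $\varepsilon$-robust CCE in $\tO(n^3H^7d^4A^2/\varepsilon^2)$ episodes, which gives regret $\tO(T^{2/3})$ up to polynomial factors (Theorem~\ref{thm:upper}). Under the protocol of \cite{gai}, this improves the number of episodes from $\varepsilon^{-6}$ to $\varepsilon^{-2}$. With a fail state, nominal interaction suffices.
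\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
Work & Data & Breaks curse & Samples for $\varepsilon$-CCE & Regret in $T$ episodes\\
\midrule
\cite{shi24b,gai,wang26} & generative model & yes & $\varepsilon^{-4}$ & --\\
\cite{farhat,zheng} & nominal episodes & no & $\varepsilon^{-2}$ & $T^{1/2}$\\
\cite{gai} & adversarial episodes & yes & $\varepsilon^{-6}$ & $T^{6/7}$ (learn, then commit)\\
Theorem~\ref{thm:upper} & nominal or adversarial & yes & $\varepsilon^{-2}$ & $T^{2/3}$\\
Theorem~\ref{thm:lower} & nominal episodes & if yes & -- & at least $T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Rates for RMGs with total variation uncertainty, omitting logarithms and other parameters. Upper bounds from nominal episodes assume a fail state or a vanishing minimal value.}
\end{table}

\section{Related work}

\paragraph{Distributionally robust MARL.}
Shi et al.\ \cite{shi24a} study uncertainty sets indexed by joint actions, and Wang \cite{wang26} breaks the curse for them with a generative model. Fictitious uncertainty sets were introduced in \cite{shi24b}. Jiao and Li \cite{jiao} obtain the rate $\varepsilon^{-2}$ for contamination sets, whose backup is affine in the kernel. Learning from the nominal environment alone is intractable without further assumptions \cite{lu}, and a fail state is the usual remedy. In that setting, the bounds of \cite{farhat,zheng,ghosh} involve joint actions or function classes over them, while \cite{ma} restricts the size of the uncertainty set.

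\paragraph{Hardness in multi-agent RL.}
Learning Nash equilibria needs exponentially many samples \cite{song}, and the $\sqrt{T\prod_iA_i}$ lower bound of \cite{farhat} also concerns Nash regret. Foster, Golowich and Kakade \cite{foster} prove hardness of independent no-regret learning, where each agent competes with a fixed deviation in hindsight. Our lower bound concerns an equilibrium notion that is easy to learn, and it allows correlated play.

\paragraph{Techniques we build on.}
The exponent $2/3$ arises from costly information in partial monitoring \cite{cesa}. Agents that act as comparators come from hardness reductions for equilibria \cite{dgp,dgz}, and the oscillation count for iterated tent maps is as in \cite{telgarsky}. Our algorithm uses policy replay \cite{wang23,cui} and the pessimistic hybrid sampling of \cite{gai}. It also uses randomized multilevel estimation \cite{blanchet}, which was applied to robust Q-learning in \cite{liu22}. Explore-then-commit was used for equilibrium regret in \cite{jiang}.

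\section{Problem Formulation}

\subsection{Robust Markov games}
A game has a state space $\cS$, action sets $\cA_1,\dots,\cA_n$, horizon $H$ and initial state $s_1$. Its rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and nominal kernels $P_h(s,\mathbf a)\in\Delta(\cS)$ are unknown. Agent $i$ has a known radius $\sigma_i\in[0,1]$. Standard MGs are the case $\sigma_i=0$. All functions are assumed measurable.

A Markov policy $\xi$ assigns to each $(h,s)$ a distribution $\xi_h(s)$ over profiles $x\in\prod_i\Delta(\cA_i)$. Extend $r$ and $P$ to mixed actions by averaging, and set
\[
Q_{i,h}[V](s,a,x_{-i})=r_{i,h}(s,a,x_{-i})+\inf\big\{P'V:\ \mathrm{TV}\big(P',P_h(s,a,x_{-i})\big)\le\sigma_i\big\}.
\]
The robust value and the best-response value vanish at step $H+1$ and satisfy
\begin{align*}
V^{\xi}_{i,h}(s)&=\E_{x\sim\xi_h(s)}\E_{a\sim x_i}\,Q_{i,h}[V^\xi_{i,h+1}](s,a,x_{-i}),\\
V^{\dagger,\xi}_{i,h}(s)&=\max_{a\in\cA_i}\E_{x\sim\xi_h(s)}\,Q_{i,h}[V^{\dagger,\xi}_{i,h+1}](s,a,x_{-i}).
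\end{align*}
These are the recursions for fictitious uncertainty sets analyzed in \cite{gai}. An ordinary correlated policy is a $\xi$ supported on pure profiles, and for it these are also the $(s,\mathbf a)$-rectangular recursions of \cite{shi24a,farhat}. Our algorithm outputs such a policy and our lower bound allows every $\xi$, so both results hold in both models. A policy is an \emph{$\varepsilon$-robust CCE} if
\[
\Gap(\xi):=\max_i\big(V^{\dagger,\xi}_{i,1}(s_1)-V^\xi_{i,1}(s_1)\big)_+\le\varepsilon .
\]

\paragraph{Linear function approximation.}
For the upper bound, agent $i$ has known features $\phi_i(s,a)\in\mathbb R^d$ of norm at most $1$. For each $h$ and each rule $\tau:\cS\to\cA_{-i}$, there are a vector $\theta$ and a vector measure $\mu$ such that
\begin{equation}\label{eq:linear}
r_{i,h}(s,a,\tau(s))=\phi_i(s,a)^\top\theta,\qquad P_h(s,a,\tau(s))=\phi_i(s,a)^\top\mu,
\end{equation}
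with $\|\theta\|_2\le\sqrt d$ and $\|\mu f\|_2\le\sqrt d\|f\|_\infty$. This is the model of \cite{gai} with the usual normalization. It contains all tabular games, with $d=SA$. Requiring \eqref{eq:linear} for every $\tau$ is restrictive \cite{wang23}; we use it only for the rules that our algorithm draws.

\subsection{Online protocols and regret}
Before episode $t$, the learner chooses a Markov policy $\xi^t$ using past data and private randomness. It executes $\xi^t$ from $s_1$ and observes all states, actions and rewards. As in \cite{liu21,farhat},
\[
\Reg(T)=\sum_{t=1}^T\Gap(\xi^t).
\]
We consider two protocols.
\begin{itemize}
\item \textbf{Nominal.} Transitions follow $P$. The game has a \emph{fail state}, which is absorbing and gives every agent zero reward. It need not be reachable, so for standard MGs this is no restriction.
\item \textbf{Adversarial} \cite{gai}. No fail state is assumed. For a chosen agent $i$ and function $W$, a transition may be drawn from a minimizer of $P'W$ over the $\sigma_i$-ball around $P_h(s,\mathbf a)$. We assume that minimizers exist and fix a selection.
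\end{itemize}

\section{A Regret Lower Bound for Standard and Robust MGs}

\subsection{Design of the Hard Games}\label{sec:construction}
We build a standard MG with rewards in $[-1,1]$. Rescaling and robustness are added at the end of the proof. For large $T$, let
\[
J=\lfloor\log_2T\rfloor+1,\quad L=7J^2+1,\quad m=L(J+1),\quad Q=m+1,\quad B=100m,\quad \epsilon=T^{-1/3}.
\]
Let $n$ be the total number of agents listed below, and let $\lambda=n^{-3}$.

\paragraph{Stations.}
The states are a sink and $H=1+L(J+4)$ \emph{stations}. The first station is $s_1$. It is followed, for $l=1,\dots,L$ in turn, by
\[
R_{l,J},\dots,R_{l,0}\ \text{(registers)},\qquad G_l\ \text{(gate)},\qquad Y_l\ \text{(prize)},\qquad C_l\ \text{(buffer)}.
\]
The $h$-th station is \emph{active} at step $h$. In a state that is not active, the game stays put and pays nothing. From an active station, it moves to later stations with the probabilities below and to the sink otherwise. Each agent has actions $\{0,1\}$ and belongs to one station; its action is ignored elsewhere. Unspecified rewards are zero.

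\paragraph{Readers.}
An \emph{output} of a station is a $[0,1]$-valued function of the joint action there. A \emph{reader} of an output $o$ with threshold $\theta\in[0,1]$ is an agent at an earlier station. Playing $1$ costs the reader $\lambda\theta$ and adds $\lambda$ to the probability of moving to the station of $o$. At that station the reader receives reward $o$.

\paragraph{Agents and transitions.}
\begin{enumerate}
\item From $s_1$, the game moves to $G_1$ with probability $1/2$ and to each of the $m$ registers with probability $1/(2m)$.

\item The register $R_{l,0}$ has three agents with actions $x,g_+,g_-$, and its output is $x$. It moves to $G_l$ with probability $\lambda(g_++g_-)$. The three agents receive, respectively,
\[
\lambda(g_+-g_-)x,\qquad -\lambda g_+\big(x+\tfrac1{20}\big),\qquad \lambda g_-\big(x-\tfrac1{20}\big).
\]
At $G_l$, the second agent receives $f_l$ and the third receives $-f_l$, with $f_l$ defined in item 5.

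\item For $r\ge1$, the register $R_{l,r}$ has two readers of the output of $R_{l,r-1}$, with thresholds $0.3$ and $0.7$. If they play $a$ and $a'$, its output is $a(1-a')$.

\item For each register $R_{j,r}$ with $j>l$, the buffer $C_l$ has $40$ readers of its output, with thresholds $1/40,2/40,\dots,1$. The fraction of them that play $1$ is an output of $C_l$, called the \emph{copy} of $R_{j,r}$.

\item For each output of $C_l$ and each $u\in\{0,\dots,40Q\}$, the gate $G_l$ has a reader with threshold $u/(40Q)$. This reader belongs to \emph{slot} $u\bmod Q$. Each of the $Q$ slots also has $B$ \emph{key agents}.

A \emph{lock} is a triple $\nu=(l,k,c)$, where $c$ is an action profile of the readers in slot $k$ of $G_l$. It has a password $p_\nu\in\{0,1\}^B$. A joint action at $G_l$ \emph{tries} $\nu$ if these readers play $c$. It \emph{opens} $\nu$ if, in addition, the key agents of slot $k$ play $p_\nu$. Let $f_l=1$ if some lock is opened, and $f_l=0$ otherwise.

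A key agent scores $+1$ if it matches its bit of the password of the lock tried in its slot, and $-1$ otherwise. Let $\chi$ be the average of the $QB$ scores. The gate moves
\begin{itemize}
\item to $G_{l+1}$ with probability $(1-1/L)f_l$, where $G_{L+1}$ denotes the sink;
\item to $Y_l$ with probability $\lambda(1+\epsilon\chi)$;
\item to $C_l$ with probability $\lambda$ plus the contributions of the readers.
\end{itemize}

\item At $Y_l$, every key agent of $G_l$ receives reward $1$.
\end{enumerate}
Only the passwords are unknown. We have $n=\Theta(Lm^2)=\Theta(J^8)$ and $n\ge LQB$. All transition probabilities are valid, and a gate moves to the sink with probability at least $1/L-(n+3)\lambda\ge\lambda$.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:lower}
For every sufficiently large $T$ there are $n=\Theta(\log^8T)$ and $S,H=\Theta(\log^3T)$ with the following property. Fix $\sigma\in[0,1/H]$ and any learner under the nominal protocol. There is a tabular game with these parameters, two actions per agent, radii $\sigma_i=\sigma$ and a fail state, on which
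\[
\Reg(T)\ \ge\ \frac{T^{2/3}}{100\,n^{10}}
\]
with probability at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $T=\exp(\Theta(n^{1/8}))$ in these games, we obtain the following.

\begin{corollary}\label{cor:curse}
Let $\beta<2/3$ and $C$ be constants. Suppose a learner has regret at most $F(n)(SH)^CT^\beta$ with probability $1/2$ on all standard MGs with binary actions. Then $F(n)\ge\exp(\Omega(n^{1/8}))$ for infinitely many $n$.
\end{corollary}

\paragraph{The curse of multiagency is unavoidable for square-root regret.}
With $F(n)=2^{O(n)}$, the exponent $\beta=1/2$ is attainable \cite{liu21}. So the obstruction comes from the number of agents. The two protocols coincide at $\sigma=0$. Hence Corollary~\ref{cor:curse} also applies to any bound under the adversarial protocol that is uniform in the radii.

\paragraph{Technical insights.}
A policy with gap much smaller than $\epsilon$ must open every gate, and learning a password takes about $\epsilon^{-2}$ tries. Making these tries far from equilibrium costs about $\epsilon^{-2}=T^{2/3}$. Never opening all gates costs about $\epsilon T=T^{2/3}$. The main task is to exclude a third option, which is to explore while staying near equilibrium.

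Near equilibrium, the registers record which later gates the policy would open, even if those gates are never reached. This record determines which locks are tried at earlier gates. Opening a new gate therefore changes all earlier locks, and their passwords must be learned again. The work doubles repeatedly, as in a binary counter. A learner might try to open a gate gradually and track the earlier locks as they change. The registers iterate a tent map, which makes such a path longer than $T$ steps. The slots ensure that, whatever the registers hold, some slot has no nearly indifferent reader. The buffers keep the payoffs of the gate's readers independent of whether it opens.

\section{Robust Linear MGs with Online Interaction}

\subsection{Algorithm Design}\label{sec:algorithm}
Symbols in this section and Appendix~\ref{app:upper} are independent of those in the lower bound. Let $c(V)=0$ under the nominal protocol and $c(V)=\inf V$ under the adversarial one. Define
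\begin{equation}\label{eq:backup}
\cB_i(P,V)=\max_{\alpha\in[0,H]}\{P(V\wedge\alpha)-\sigma_i\alpha\}+\sigma_ic(V).
\end{equation}
Let $P^{i,W}$ be $P$ under the nominal protocol, and the selected minimizer for $(i,W)$ under the adversarial one. Given $N=2^\ell$, set
\[
\iota=C_0\log(2nHdAN/\delta),\qquad K=dAN,\qquad E=\lceil nHd\iota\rceil,\qquad\lambda=C_1\iota,
\]
where $C_0,C_1,C_2,C_3$ are sufficiently large constants, chosen in this order.

\paragraph{Collecting samples.}
Epoch $e\in[E]$ produces a policy $\pi^e$ and estimates $\overline V^e_{i,h},\underline V^e_{i,h}$. \emph{Roll-in $e$} of agent $i$ executes $\pi^e$ under the kernels $P_h(s,\mathbf a)^{i,W}$ with $W=\underline V^e_{i,h+1}$. Roll-in $0$ plays uniformly under $P$.

In epoch $e$, a \emph{sample for $(i,h,\tau)$} uses one episode. It follows a uniformly chosen roll-in $e'<e$ of agent $i$ up to step $h$. Then agent $i$ plays a uniform action $a$, the others play $\tau(s_h)$, and the transition is nominal. The sample records $\phi_i(s_h,a)$, the reward of agent $i$ and the next state.

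\paragraph{Estimating the robust Q-function.}
From samples $(\phi_j,r_j,s'_j)_{j\le m}$, form $\Lambda_m=\lambda I+\sum_{j\le m}\phi_j\phi_j^\top$ and
\[
\widehat q_m(\phi)=\clip_{[0,H]}\Big(\max_{\alpha\in[0,H]}\Big\{\phi^\top\Lambda_m^{-1}\sum_{j\le m}\phi_j\big(r_j+V(s_j')\wedge\alpha\big)-\sigma_i\alpha\Big\}+\sigma_ic(V)\Big).
\]
Using $m=N$ in every policy update would give the rate $\varepsilon^{-4}$. We instead draw a level $\nu$ with $\Pr(\nu=j)=2^{-j}$ for $1\le j\le\ell$ and $\Pr(\nu=0)=2^{-\ell}$. We collect $2^\nu$ samples and set
\begin{equation}\label{eq:mlmc}
g[V]=\widehat q_1+\mathbf 1\{\nu\ge1\}\,2^\nu\big(\widehat q_{2^\nu}-\widehat q_{2^{\nu-1}}\big).
\end{equation}
This has the same mean as $\widehat q_N$ and uses at most $\ell+1$ samples on average.

\paragraph{Algorithm 1.}
In each epoch $e$, set $\overline V_{i,H+1}=\underline V_{i,H+1}=0$ and do the following for $h=H,\dots,1$.
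\begin{enumerate}
\item For each $i$, collect $N$ pilot samples with any rule $\tau$. Let $\Lambda$ be their regularized Gram matrix, and put
\[
u(\phi)=C_2H\sqrt{d\iota}\,\|\phi\|_{\Lambda^{-1}}+H/\sqrt N,\qquad U_i(s)=\max_au(\phi_i(s,a)),\qquad b_{i,h}=C_3\iota U_i .
\]
Let $\pi_i^1(s)$ be uniform for all $s$.
\item For $k=1,\dots,K$ and each $i$, draw a fresh rule $\tau$ with $\tau(s)\sim\bigotimes_{j\ne i}\pi^k_j(s)$ for every $s$. One uniform seed per opponent, shared by all states, suffices. Draw a fresh level $\nu$ and collect $2^\nu$ samples for $(i,h,\tau)$. Let $\overline g_i^k(s,a)$ and $\underline g_i^k(s,a)$ be $g[\overline V_{i,h+1}]$ and $g[\underline V_{i,h+1}]$ evaluated at $\phi_i(s,a)$. Update by Euclidean projection:
\[
\pi_i^{k+1}(s)=\mathrm{Proj}_{\Delta(\cA_i)}\Big(\pi_i^k(s)+\frac{\overline g^k_i(s,\cdot)}{KU_i(s)}\Big).
\]
\item Let $\pi^e_h(s)=\frac1K\sum_k\bigotimes_i\pi_i^k(s)$, viewed as a distribution over pure profiles. With clipping to $[0,H-h+1]$, set
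\[
\overline V_{i,h}=\clip\Big(\frac1K\sum_k\langle\pi_i^k,\overline g_i^k\rangle+2b_{i,h}\Big),\qquad
\underline V_{i,h}=\clip\Big(\frac1K\sum_k\langle\pi_i^k,\underline g_i^k\rangle-b_{i,h}\Big).
\]
\end{enumerate}
Output the policy $\pi^e$ that minimizes $\max_i(\overline V^e_{i,1}-\underline V^e_{i,1})(s_1)$.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:upper}
Consider a game satisfying \eqref{eq:linear}, with any radii, under either protocol. Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. For a suitable $N=\tO(nH^5d^2A/\varepsilon^2)$, with probability at least $1-\delta$, Algorithm~1 outputs an $\varepsilon$-robust CCE after
\[
\tO\big(n^3H^7d^4A^2/\varepsilon^2\big)
\]
episodes. Running it with a suitable $\varepsilon$ and then executing its output gives, with the same probability,
\[
\Reg(T)=\tO\big(nH^{8/3}d^{4/3}A^{2/3}\,T^{2/3}\big).
\]
\end{theorem}

\paragraph{Optimality and comparison to prior work.}
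The proof is in Appendix~\ref{app:upper}. The exponent of $\varepsilon$ is optimal already for one agent. By Corollary~\ref{cor:curse}, the exponent of $T$ is optimal among bounds that are polynomial in $n,H,d,A$. The polynomial factors are not optimized. The generative-model results in Table~1 hold from all initial states, whereas ours holds from $s_1$.

\section{Conclusion}
In online standard and robust Markov games, the curse of multiagency can be broken while keeping the rate $\varepsilon^{-2}$ for learning a CCE. For regret, breaking it raises the optimal exponent from $1/2$ to $2/3$. Our lower bound is asymptotic, with a large power of $\log T$. It does not cover radii much larger than $1/H$, or learners that are charged the gap of a history-dependent policy. Whether those cases allow a smaller exponent remains open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

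\subsection{Preliminaries}
Both proofs use the standard dual form of the robust backup \cite{iyengar}. For $V:\cS\to[0,H]$,
\begin{equation}\label{eq:dual}
\inf_{\mathrm{TV}(P',P)\le\sigma}P'V=\max_{\alpha\in[0,H]}\{P(V\wedge\alpha)-\sigma\alpha\}+\sigma\inf V .
\end{equation}
To see this, note that the maximum may be restricted to $\alpha\ge\inf V$, where $P'V\ge P(V\wedge\alpha)-\sigma(\alpha-\inf V)$. For the reverse inequality, move the top $\sigma$ mass of $P$ to a near-minimizer of $V$ and take $\alpha$ to be a $(1-\sigma)$-quantile.

Until Step 6 we work in the standard game of Section~\ref{sec:construction}. For a correlated Markov policy, write $\Delta$ for its gap and $\rho_l$ for its probability of reaching $G_l$. Let $b_l$ be the mean of $f_l$. Let $z_{j,r}$ be the mean output of $R_{j,r}$, and $\widetilde z^{\,l}_{j,r}$ the mean of its copy at $C_l$. Each mean is taken under the policy's action distribution at the station, whether or not the station is reached. Put
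\[
\gamma=\frac1{80Q}\ge\frac1n,\qquad \eta=n^{-10},\qquad N_0=\lceil T^{2/3}\rceil .
\]

Consider a reader with threshold $\theta$ whose target output has mean $z$. It makes a \emph{mistake} if it plays $0$ although $z\ge\theta+\gamma$, or plays $1$ although $z\le\theta-\gamma$. A lock $(l,k,c)$ is \emph{consistent} with a policy if no entry of $c$ is a mistake under that policy. A policy, or an episode that executes it, is \emph{$l$-cheap} if
\[
\rho_l\ge1/T\qquad\text{and}\qquad\Delta\le\eta\rho_l .
\]

\subsection{Proof pipeline}
The four lemmas below are proved in Appendix~\ref{app:aux}.

\paragraph{Step 1: consequences of a small gap.}

\begin{lemma}\label{lem:incentive}
For every policy:
\begin{enumerate}
\item[(a)] an episode contains a mistake with probability at most $n^5\Delta$;
\item[(b)] an episode moves from $R_{l,0}$ to $G_l$ with probability at most $60\Delta$, and $|z_{l,0}-b_l|\le\frac1{20}+3n^4\Delta$.
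\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cheap}
Consider an $l$-cheap policy.
\begin{enumerate}
\item[(a)] If $l\ge2$, then $\rho_l\le b_{l-1}\rho_{l-1}$. Hence the policy is $l'$-cheap for all $l'\le l$.
\item[(b)] For all $j\in[L]$ we have $|z_{j,0}-b_j|\le0.1$. For all $r<J$,
\[
z_{j,r}\notin(0.2,0.8)\ \Rightarrow\ z_{j,r+1}\le0.2,\qquad z_{j,r}\in[0.4,0.6]\ \Rightarrow\ z_{j,r+1}\ge0.8 .
\]
\item[(c)] Suppose a lock of $G_l$ is consistent with this policy and with another $l$-cheap policy, whose register means are $z'$. Then $|z_{j,r}-z'_{j,r}|\le0.2$ for all $j>l$ and all $r$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:accurate}
Every policy with $\Delta\le\epsilon\eta/15$ is $L$-cheap.
\end{lemma}

\paragraph{Step 2: passwords must be learned in cheap episodes.}
Draw the passwords independently and uniformly. A lock is \emph{mature} at episode $t$ if it was tried in at least $N_0$ earlier episodes. Let $\Delta_t$ be the gap in episode $t$. Conditionally on the passwords, the past and the chosen policy, let $q_t(\nu)$ be the probability that episode $t$ tries $\nu$. Let $o_t$ be the conditional probability that it opens a lock that is not mature.

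\begin{lemma}\label{lem:info}
For large $T$, with probability at least $0.9$, the following hold for all $t\le T$:
\begin{enumerate}
\item[(a)] $o_t\le1/(20T)$;
\item[(b)] every lock $\nu$ that is mature at $t$ satisfies $\sum_{t'<t}q_{t'}(\nu)\ge N_0/4$.
\end{enumerate}
\end{lemma}

Work on this event. In Steps 2--4, assume also that
\begin{equation}\label{eq:assume}
\sum_{t\le T}\Delta_t\le\eta N_0/8 .
\end{equation}
We claim:
\begin{equation}\label{eq:witness}
\text{a lock of $G_l$ that is mature at $t$ is consistent with some $l$-cheap episode $t'<t$.}
\end{equation}
Consider the sum in Lemma~\ref{lem:info}(b). Episodes with $q_{t'}(\nu)<1/T$ contribute at most $1$. Episodes with $\Delta_{t'}>\eta q_{t'}(\nu)$ contribute at most $N_0/8$, by \eqref{eq:assume}. So some $t'<t$ has $q_{t'}(\nu)\ge1/T$ and $\Delta_{t'}\le\eta q_{t'}(\nu)$. This episode is $l$-cheap because $\rho_l\ge q_{t'}(\nu)$. If $\nu$ were inconsistent with it, every try of $\nu$ would contain a mistake. Lemma~\ref{lem:incentive}(a) would then give $q_{t'}(\nu)\le n^{-5}q_{t'}(\nu)$, which is false.

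\paragraph{Step 3: a gate cannot be opened gradually.}
Call two $1$-cheap episodes \emph{$j$-adjacent} if their vectors $(z_{j,0},\dots,z_{j,J})$ differ by at most $0.2$ in every coordinate. Call them \emph{$j$-linked} if they are joined by a chain of $j$-adjacent $1$-cheap episodes from the run. We claim:
\begin{equation}\label{eq:separate}
\text{an episode with $b_j\le0.1$ is not $j$-linked to an episode with $b_j\ge0.9$.}
\end{equation}
Otherwise take a shortest chain, which has fewer than $T$ steps. An \emph{$r$-crossing} is a segment of the chain with $z_{j,r}\le0.2$ at one end and $z_{j,r}\ge0.8$ at the other. By Lemma~\ref{lem:cheap}(b), the whole chain is a $0$-crossing.

Steps have size at most $0.2$, so an $r$-crossing has an interior point with $z_{j,r}\in[0.4,0.6]$. If $r<J$, Lemma~\ref{lem:cheap}(b) shows that this point splits it into two $(r+1)$-crossings. The chain therefore has at least $2^J>T$ steps, a contradiction.

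\paragraph{Step 4: repeated doubling.}
For $0\le l\le L$, write $t\equiv_lt'$ if the $1$-cheap episodes $t,t'$ are $j$-linked for every $j>l$. This is an equivalence relation, and its classes grow with $l$. We first show:
\begin{equation}\label{eq:closed}
\text{if $t$ is $l$-cheap, then some $l$-cheap $t'\equiv_lt$ has $b_l\le0.1$.}
\end{equation}
Let $t'$ be the earliest $l$-cheap episode with $t'\equiv_lt$, and suppose it has $b_l>0.1$. Given that it reaches $G_l$, it opens an immature lock there with probability at most $o_{t'}/\rho_l\le0.05$. It makes a mistake there with probability at most $n^{-5}$. Hence some mature lock of $G_l$ is consistent with $t'$. By \eqref{eq:witness}, that lock is consistent with an $l$-cheap episode $t''<t'$. Lemma~\ref{lem:cheap}(c) gives $t''\equiv_lt'$, contradicting the choice of $t'$.

Next we prove by induction on $k$:
\begin{equation}\label{eq:count}
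\text{if $t$ is $l$-cheap and $l>7Jk$, then its $\equiv_{l-1}$ class has at least $2^k$ episodes.}
\end{equation}
The case $k=0$ is trivial. Let $k\ge1$. By Lemma~\ref{lem:cheap}(a), episode $t$ satisfies
\[
\prod_{j=l-7J}^{l-1}b_j\ \ge\ \rho_l\ \ge\ 1/T\ >\ 2^{-J}\ >\ 0.9^{7J}.
\]
So $b_j\ge0.9$ for some $j$ with $7J(k-1)<j\le l-1$. Episode $t$ is $j$-cheap, and \eqref{eq:closed} gives a $j$-cheap $t'\equiv_jt$ with $b_j\le0.1$. By \eqref{eq:separate}, the $\equiv_{j-1}$ classes of $t$ and $t'$ are disjoint. By induction, each has at least $2^{k-1}$ episodes. Both lie in the $\equiv_j$ class of $t$, and hence in its $\equiv_{l-1}$ class. This proves \eqref{eq:count}.

\paragraph{Step 5: summing up.}
Take $l=L$ and $k=J$ in \eqref{eq:count}. Since $2^J>T$, no episode is $L$-cheap. By Lemma~\ref{lem:accurate}, every episode then has $\Delta_t>\epsilon\eta/15$. So, whether or not \eqref{eq:assume} holds, on the event of Lemma~\ref{lem:info} we have
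\begin{equation}\label{eq:standard}
\sum_{t\le T}\Delta_t\ \ge\ \min\{\eta N_0/8,\ T\epsilon\eta/15\}\ =\ \eta T^{2/3}/15 .
\end{equation}
By averaging, \eqref{eq:standard} has probability at least $0.9$ for some fixed choice of passwords.

\paragraph{Step 6: passing to robust games.}
Add a fail state $\bot$ and an absorbing state $\top$ with reward $1$ for every agent. At the original states, use
\[
P'_h=(1-\sigma)P_h+\sigma\delta_\top,\qquad r'_{i,h}=(1-\sigma)^{H-h}(1+r_{i,h})/2\in[0,1].
\]
Suppose $0=V(\bot)\le V\le V(\top)$. By \eqref{eq:dual}, the robust backup of $(1-\sigma)P+\sigma\delta_\top$ equals $(1-\sigma)PV$, with the maximum attained at $\alpha=V(\top)$. Backward induction shows that both robust value functions satisfy this supposition. It also shows that, at the original states, each equals
\[
(1-\sigma)^{H-h}\big(V_{i,h}+H-h+1\big)/2,
\]
where $V_{i,h}$ is the corresponding value of the induced correlated policy in the standard game. Thus the robust gap is $(1-\sigma)^{H-1}\Delta/2\ge\Delta/(2e)$.

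An episode of the new game can be simulated from an episode of the old one. Rescale the rewards, and divert the trajectory to $\top$ with probability $\sigma$ at each step. Hence \eqref{eq:standard} applies to any learner for the new game. Since $30e<100$, the theorem follows. \qed

\subsection{Proof of auxiliary results}\label{app:aux}
Each agent acts at one station only. Its gain from a deviation is therefore the probability of reaching that station times its expected gain there, including continuation values. Every such gain is at most $\Delta$.

\begin{proof}[Proof of Lemma~\ref{lem:incentive}]
(a) For any actions of the others, a reader gains exactly $\lambda(z-\theta)$ by playing $1$ instead of $0$. This is immediate at registers and buffers. At $G_l$, its action also changes the probabilities of moving to $G_{l+1}$ and $Y_l$. Those states have continuation value zero for it, because $C_l$ cannot be reached from them.

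So by always playing its better action, a reader gains at least $\lambda\gamma$ times the probability that it makes a mistake during the episode. Summing over readers gives the bound $n\Delta/(\lambda\gamma)\le n^5\Delta$.

(b) Let $\rho\ge1/(2m)\ge1/n$ be the probability of reaching $R_{l,0}$. Write $b=b_l$, $z=\E x$ and $\kappa=1/20$. Let the first agent deviate to an independent Bernoulli$(b)$ action, and each of the other two to its best fixed action. Their gains, divided by $\lambda\rho$, are
\begin{gather*}
\E[(g_+-g_-)(b-x)],\\
(b-z-\kappa)_+-\E[g_+(b-x-\kappa)],\qquad (z-b-\kappa)_+-\E[g_-(x-b-\kappa)].
\end{gather*}
Adding them gives
\[
\lambda\rho\big[(|b-z|-\kappa)_++\kappa\,\E(g_++g_-)\big]\le3\Delta .
\]
The probability of moving from $R_{l,0}$ to $G_l$ is $\lambda\rho\,\E(g_++g_-)$, so both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
(a) The gate $G_l$ is entered only from $G_{l-1}$ or $R_{l,0}$. Hence $\rho_l\le(1-1/L)b_{l-1}\rho_{l-1}+60\Delta$. Now use $60\Delta\le60\eta\rho_l\le\rho_l/L$.

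(b) We have $\Delta\le\eta$, so the first claim follows from Lemma~\ref{lem:incentive}(b). Each register is reached with probability at least $1/n$, so the conditional probability of a mistake there is at most $n^{-4}$. Without a mistake, the output of $R_{j,r+1}$ is $0$ if $z_{j,r}\notin(0.2,0.8)$, and it is $1$ if $z_{j,r}\in[0.4,0.6]$.

(c) The buffer $C_l$ is reached with probability at least $\lambda\rho_l$. The conditional probability of a mistake there is at most $n^5\eta/\lambda=n^{-2}\le1/40$. Without a mistake, each copy is within $1/40+\gamma\le2/40$ of $z_{j,r}$. Thus $|\widetilde z^{\,l}_{j,r}-z_{j,r}|\le3/40$ under both policies.

Let $v\le v'$ be the means of one copy under the two policies. If $v'-v\ge1/40+2\gamma$, then $[v+\gamma,v'-\gamma]$ contains a threshold of the lock's slot. The corresponding entry of the lock is then a mistake under one of the policies. So $v'-v\le2/40$, and $|z_{j,r}-z'_{j,r}|\le8/40$.
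\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
Suppose $\rho_l\ge1/15$, so that $\Delta/\rho_l\le\epsilon\eta$. The thresholds at $G_l$ are spaced $2\gamma$ apart. The mean of each output of $C_l$ is therefore at distance less than $\gamma$ from at most one threshold. There are at most $m$ outputs and $m+1$ slots. So in some slot, every threshold is at distance at least $\gamma$ from the mean that it reads.

This slot has exactly one consistent lock $\nu$. By Lemma~\ref{lem:incentive}(a), the action at $G_l$ tries $\nu$ with probability at least $1-n^{-5}$. Fix a key agent of the slot. Let $w$ be the probability, given that $G_l$ is reached, that $\nu$ is tried and this agent plays the wrong bit. By always playing its bit of $p_\nu$, the agent gains at least
\[
\rho_l\,\frac{2\lambda\epsilon}{QB}\,(w-n^{-5}).
\]
Since $QB\le n$, we get $w\le2n^{-5}$. Hence $1-b_l\le(2B+1)n^{-5}\le1/L$. For $l<L$ this gives $\rho_{l+1}\ge(1-1/L)^2\rho_l$.

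Starting from $\rho_1\ge1/2$, induction yields $\rho_l\ge\frac12(1-1/L)^{2(l-1)}\ge1/(2e^2)>1/15$ for all $l\le L$. Thus $\rho_L\ge1/T$ and $\Delta\le\eta\rho_L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
A slot has at most $41m$ readers, so there are $M\le LQ\,2^{41m}$ locks.

(a) Let $F_\nu$ be the event that $p_\nu$ is played in one of the first $N_0$ tries of $\nu$. Fix all other passwords and define two modified environments. In both, $\nu$ never counts as opened, either in rewards or in transitions. In environment $\mathbb P_p$, the scores at $\nu$ are computed from the password $p$ during its first $N_0$ tries and are zero afterwards. In environment $\mathbb P_\circ$, they are always zero.

The true environment with $p_\nu=p$ agrees with $\mathbb P_p$ until $F_\nu$ is decided, so both give $F_\nu$ the same probability. The law $\mathbb P_\circ$ does not depend on $p$. Hence the average of $\mathbb P_\circ(F_\nu)$ over $p$ is at most $N_02^{-B}$.

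The two modified environments have the same rewards and differ in at most $N_0$ transitions. Each of these shifts mass at most $\lambda\epsilon$ between $Y_l$ and the sink, and both states have probability at least $\lambda/2$. The $\chi^2$-divergence of one such transition is at most $4\lambda\epsilon^2\le\epsilon^2/2$. So the likelihood ratio $Z=d\mathbb P_p/d\mathbb P_\circ$ satisfies $\E_\circ Z^2\le(1+\epsilon^2/2)^{N_0}\le e$. The Cauchy--Schwarz and Jensen inequalities give
\[
\Pr(F_\nu)\le\sqrt{eN_02^{-B}} .
\]
Opening an immature lock $\nu$ implies $F_\nu$, so $\E\sum_to_t\le TM\sqrt{eN_02^{-B}}$. By Markov's inequality, (a) fails with probability at most $20T^2M\sqrt{eN_0}\,2^{-50m}$. This tends to $0$, because $T$, $N_0$ and $LQ$ are at most $2^m$.

(b) Let $X_t$ indicate that episode $t$ tries $\nu$. The process $\exp\big(\sum_{t'\le t}(X_{t'}-(e-1)q_{t'}(\nu))\big)$ is a nonnegative supermartingale that starts at $1$. If (b) fails for $\nu$, the process exceeds $e^{N_0/2}$. By the maximal inequality and a union bound, (b) fails with probability at most $Me^{-N_0/2}$. This tends to $0$, because $\log M=O(\log^3T)$.
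\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Preliminaries}
We use four standard facts. In the first two, the pairs $(\phi_j,y_j)$ are i.i.d., $\|\phi_j\|_2\le1$, $\Sigma=\E\phi_j\phi_j^\top$ and $\lambda\ge1$.
\begin{itemize}
\item[(F1)] (Matrix Bernstein; see \cite[Lemma 8]{gai}.) For a universal $c>0$, with probability at least $1-2de^{-c\lambda}$, we have $\frac12(m\Sigma+\lambda I)\preceq\Lambda_m\preceq\frac32(m\Sigma+\lambda I)$.
\item[(F2)] \cite{abbasi} Suppose $y_j\in[0,H]$ and $\E[y_j\mid\phi_j]=\phi_j^\top w$. With probability at least $1-e^{-t}$, the ridge estimate satisfies $\|\widehat w-w\|_{\Lambda_m}\le H\sqrt{d\log(1+m)+2t}+\sqrt\lambda\|w\|_2$.
\item[(F3)] \cite{freedman} A sum of martingale differences bounded by $R$, with total conditional variance at most $v$, has absolute value $O(\sqrt{vt}+Rt)$ with probability at least $1-2e^{-t}$.
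\item[(F4)] \cite{zinkevich} Projected gradient ascent on a simplex, with step size $\eta$ and gain vectors $g^k$, has regret at most $1/\eta+\frac\eta2\sum_k\|g^k\|_2^2$.
\end{itemize}

Under the nominal protocol, all true value functions vanish at the fail state. By \eqref{eq:dual}, the true values therefore obey the Bellman recursions with backup $\cB_i$ under both protocols. This backup is monotone in $V$ and lies in $[0,\sup V]$. Moreover,
\begin{equation}\label{eq:contraction}
\cB_i(P,V)-\cB_i(P,W)\le P^{i,W}(V-W)_+ .
\end{equation}
Under the nominal protocol, this follows from $V\wedge\alpha-W\wedge\alpha\le(V-W)_+$. Under the adversarial protocol, it follows from $\cB_i(P,V)\le P^{i,W}V$ and $\cB_i(P,W)=P^{i,W}W$.

\subsection{Proof pipeline}

\paragraph{Step 1: errors at one step.}
For a given epoch, step $h$ and agent $i$, write
\[
Q^k[V](s,a)=\E_{\mathbf a_{-i}\sim\pi^k_{-i}(s)}\big[r_{i,h}(s,a,\mathbf a_{-i})+\cB_i(P_h(s,a,\mathbf a_{-i}),V)\big].
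\]
The next lemma is proved in Appendix~\ref{app:onestep}.

\begin{lemma}\label{lem:onestep}
With probability at least $1-\delta$, every triple $(e,h,i)$ uses $O(K\iota)$ episodes and satisfies the following for all $s\in\cS$.
\begin{enumerate}
\item[(a)] Let $(g^k,V)$ be $(\overline g_i^k,\overline V_{i,h+1})$ or $(\underline g_i^k,\underline V_{i,h+1})$. Let $y^k$ be either $\pi_i^k(s)$ for all $k$, or one fixed pure action. Then
\[
\Big|\frac1K\sum_k\big\langle y^k,\ g^k(s,\cdot)-Q^k[V](s,\cdot)\big\rangle\Big|\le b_{i,h}(s).
\]
\item[(b)] $\displaystyle\max_a\frac1K\sum_k\overline g_i^k(s,a)\le\frac1K\sum_k\langle\pi_i^k(s),\overline g_i^k(s,\cdot)\rangle+b_{i,h}(s)$.
\end{enumerate}
\end{lemma}
We work on this event from now on.

\paragraph{Step 2: optimism and pessimism.}
By Lemma~\ref{lem:onestep}, the value of $\overline V_{i,h}$ before clipping is at least $\max_a\frac1K\sum_kQ^k[\overline V_{i,h+1}](\cdot,a)$. The value of $\underline V_{i,h}$ before clipping is at most $\frac1K\sum_k\langle\pi_i^k,Q^k[\underline V_{i,h+1}]\rangle$. Monotonicity and backward induction give
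\[
\overline V^e_{i,h}\ge V^{\dagger,\pi^e}_{i,h},\qquad \underline V^e_{i,h}\le V^{\pi^e}_{i,h}.
\]
Let $D^e_{i,h}=(\overline V^e_{i,h}-\underline V^e_{i,h})_+$, so that $\Gap(\pi^e)\le\max_iD^e_{i,1}(s_1)$. Write $\E^{e,i}$ for expectation under roll-in $e$ of agent $i$. Lemma~\ref{lem:onestep}(a) and \eqref{eq:contraction} give
\[
D^e_{i,h}(s)\le5b_{i,h}(s)+\E^{e,i}\big[D^e_{i,h+1}(s_{h+1})\mid s_h=s\big].
\]
Therefore
\begin{equation}\label{eq:certificate}
D^e_{i,1}(s_1)\le5\sum_{h=1}^H\E^{e,i}\,b_{i,h}(s_h).
\end{equation}

\paragraph{Step 3: some epoch has small bonuses.}
Fix $(i,h)$. Let $X^e=\E^{e,i}[\phi_i(s_h,a)\phi_i(s_h,a)^\top]$ with $a$ uniform, and set
\[
M^e=I/N+\sum_{e'<e}X^{e'},\qquad \omega^e=\mathrm{tr}\big((M^e)^{-1}X^e\big).
\]
Then $\det M^{e+1}\ge(1+\omega^e)\det M^e$. Also $\det M^{E+1}/\det M^1\le(1+N(E+1))^d$. So at most $d\log_2(1+N(E+1))<d\iota$ epochs have $\omega^e>1$. Since $E\ge nHd\iota$, some epoch has $\omega^e\le1$ for all $(i,h)$ at once.

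Samples in epoch $e$ have second moment $\Sigma=\frac1e\sum_{e'<e}X^{e'}$. The event of Lemma~\ref{lem:onestep} includes (F1) for every pilot sample, so $\Lambda\succeq\frac N{2E}M^e$. In the epoch just found,
\[
\E^{e,i}\max_a\|\phi_i(s_h,a)\|^2_{\Lambda^{-1}}\le A\,\mathrm{tr}(\Lambda^{-1}X^e)\le2AE/N .
\]
By \eqref{eq:certificate} and Jensen's inequality, this epoch satisfies
\[
\max_iD^e_{i,1}(s_1)=O\big(\iota^2\sqrt{nH^5d^2A/N}\big).
\]
The output rule gives the same bound for the gap of the output policy.

\paragraph{Step 4: summing up.}
A suitable $N=\tO(nH^5d^2A/\varepsilon^2)$ makes this bound at most $\varepsilon$. The number of episodes is $O(EHnK\iota)=\tO(\Psi/\varepsilon^2)$, where $\Psi=n^3H^7d^4A^2$.

Given the learner's private draws, each exploration episode executes a Markov policy, and its gap is at most $H$. Executing the output afterwards gives regret at most $\tO(H\Psi/\varepsilon^2)+\varepsilon T$. Take $\varepsilon=(H\Psi/T)^{1/3}$. If this exceeds $H$, the trivial bound $HT$ already suffices. \qed

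\subsection{Proof of Lemma~\ref{lem:onestep}}\label{app:onestep}
Fix $(e,h,i)$ and condition on everything before step $h$ of this epoch. The two continuation functions $V$ are then fixed and lie in $[0,H-1]$. The feature second moment $\Sigma$ is also fixed, and it depends on neither $k$ nor $\tau$. Condition further on a pilot sample that satisfies (F1). This fails with probability at most $e^{-\iota}$.

\paragraph{Step 1: accuracy at every level.}
In round $k$, imagine that $N$ samples are generated independently of $\nu$, and that only the first $2^\nu$ are used. Given $\tau$, the target $r_j+V(s'_j)\wedge\alpha$ lies in $[0,H]$. By \eqref{eq:linear}, its conditional mean is $\phi_j^\top w_\alpha$, where $w_\alpha=\theta+\mu(V\wedge\alpha)$ has norm at most $H\sqrt d$. For every $\phi$ in the unit ball, define
\[
q^\tau(\phi)=\clip_{[0,H]}\Big(\max_\alpha\{\phi^\top w_\alpha-\sigma_i\alpha\}+\sigma_ic(V)\Big),\qquad q^k(\phi)=\E_\tau\, q^\tau(\phi).
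\]
Then $q^k(\phi_i(s,a))=Q^k[V](s,a)$.

Apply (F1), and (F2) with $t=2\iota$, to both choices of $V$, all $m\in\{1,2,4,\dots,N\}$ and all $\alpha$ in a grid of mesh $1/N$. Changing $\alpha$ by at most $1/N$ changes $\widehat w_\alpha$ by at most $\sqrt m/N$ in the $\Lambda_m$-norm. It changes $w_\alpha$ by at most $\sqrt{d(\lambda+m)}/N$ in that norm. So there is an event $\cE_k$, of conditional probability at least $1-e^{-\iota}$, on which for all these $m$ and all $\alpha\in[0,H]$,
\[
\|\widehat w_\alpha-w_\alpha\|_{\Lambda_m}=O(H\sqrt{d\iota}),\qquad \Lambda\preceq\tfrac32(N\Sigma+\lambda I)\preceq\tfrac{3N}m\Lambda_m .
\]
By Cauchy--Schwarz and the choice of $C_2$, on $\cE_k$ we have
\begin{equation}\label{eq:levels}
|\widehat q_m(\phi)-q^\tau(\phi)|\le u(\phi)\sqrt{N/m}\qquad\text{for all these $m$ and all }\|\phi\|_2\le1 .
\end{equation}

\paragraph{Step 2: moments of the multilevel estimate.}
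Write $\E_k$ for expectation given everything before round $k$, and $g^k$ for the estimate \eqref{eq:mlmc}. Since $H\le u\sqrt N$, the bound \eqref{eq:levels} gives
\begin{equation}\label{eq:size}
|g^k|\le4u\sqrt{N2^{\nu}}\le4uN\quad\text{on }\cE_k,\qquad \E_k\big[(g^k)^2\mathbf 1_{\cE_k}\big]\le16u^2N(\ell+1).
\end{equation}
The level $\nu$ is independent of $\tau$ and of the $N$ samples. Averaging over $\nu$ telescopes, so $\E_k[g^k\mathbf 1_{\cE_k}]=\E_k[\widehat q_N\mathbf 1_{\cE_k}]$. Hence
\begin{equation}\label{eq:bias}
\big|\E_k[g^k\mathbf 1_{\cE_k}]-q^k\big|\le u+He^{-\iota}\le2u .
\end{equation}

\paragraph{Step 3: concentration over all states.}
Both $U_i(s)$ and $\pi_i^k(s)$ depend on $s$ only through the tuple $x=(\phi_i(s,a))_{a\in\cA_i}$. Their definitions extend to every tuple of $A_i$ vectors in the unit ball. Fix such an $x$. The vector $y^k(x)$ is determined before round $k$, so (F3) applies to the centered terms $\mathbf 1_{\cE_k}\langle y^k,g^k\rangle$. Take $t=O(dA\iota)$ and recall that $K=dAN$. By \eqref{eq:size} and \eqref{eq:bias}, with probability at least $1-2e^{-t}$,
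\[
\Big|\frac1K\sum_k\big\langle y^k,\ g^k\mathbf 1_{\cE_k}-q^k\big\rangle\Big|\le2U_i+O\Big(U_i\sqrt{\frac{N\iota t}K}+U_i\frac{Nt}K\Big)=O(\iota U_i).
\]

The functions $g^k$, $q^k$ and $U_i$ are bounded and Lipschitz in $x$, with deterministic constants that are polynomial in $N,d,A,H,\iota$. Since $U_i\ge H/\sqrt N$, the same holds for the increments $\overline g^k_i/(KU_i)$. Projection is nonexpansive, so the Lipschitz constant of $\pi_i^k$ is at most the sum of those of the increments.

A net of mesh $e^{-O(\iota)}$ therefore extends the bound to all $x$, with additional error $O(H/\sqrt N)=O(U_i)$. The net has $e^{O(dA\iota)}$ points, so our choice of $t$ pays for a union bound over the net and the choices of $y^k$ and $V$. On $\bigcap_k\cE_k$, this proves (a) for large $C_3$.

\paragraph{Step 4: regret and sample count.}
The batch sizes $2^{\nu_k}$ are independent, at most $N$, and have mean at most $\ell+1$. By (F3), $\sum_k2^{\nu_k}=O(K\iota)$ except with probability $e^{-\iota}$. This gives the episode count. Now apply (F4) with step size $1/(KU_i)$ and use \eqref{eq:size}. The total regret at any state is at most
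\[
KU_i+\frac{16AU_i^2N}{2KU_i}\sum_k2^{\nu_k}=KU_i+O(AN\iota U_i)=O(K\iota U_i),
\]
which proves (b).

Over all $(e,h,i)$, the failure probability is $O(EHnKe^{-\iota})$. This is at most $\delta$ for large $C_0$. \qed

\end{document}
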